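# Tight Bounds on the Local Speedup from Absorbing Constraints in PDLP, with Applications to QUBO and Joint Replenishment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dentes and Lu accelerate the primal–dual hybrid gradient method (PDHG) on linear programs by absorbing constraints into its projection step. We determine how large the saving in iterations can be near the optimum. Our measure is a local condition number. Up to constants, it is the worst-case number of iterations that Halpern PDHG with fixed step sizes needs to halve its distance to the optimal set from a nearby start.

Absorption never increases this number. On blocks of $g$ coordinates, it lowers the number by a factor of at most $O(\sqrt g)$ for simplices, $O(\Gamma\sqrt g)$ for simplices with weight ratio $\Gamma$, and $O(g)$ for nonnegative isotonic cones and $\ell_1$ balls. All four orders are attained, at every level of conditioning. The first three lower bounds hold against every extended formulation, of any size and under any preconditioning, that has a fixed matrix and depends affinely on the right-hand side. The $\ell_1$ bound holds against those that lift each ball separately.

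We also compare the two case studies of Dentes and Lu with their natural linear programs, written without redundant bounds. For quadratic unconstrained binary optimization (QUBO), the gain over Pock–Chambolle scaling is $\Theta(1)$. For joint replenishment with $N$ items and $T$ periods, the worst-case gain is $\Theta(\sqrt{NT})$ over the best diagonal scaling and $\Theta(T\sqrt N)$ over Pock–Chambolle scaling.

## 1 Introduction

PDLP [1] solves a linear program (LP) with PDHG [3], projecting onto the variable bounds and carrying a multiplier for every row. With restarts, its rate is governed by a sharpness constant [2, 12]. That constant has been bounded for totally unimodular programs [8] and related to the geometry of the LP and its rescalings [16, 17]. Other first-order methods have rates governed by circuit imbalances [4]. The lower bound of [2] concerns algorithms at a given sharpness, and leaves open how much the sharpness itself can be improved.

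Dentes and Lu [6] propose to improve it by *absorption*. Rows that define a simplex, an $\ell_1$ ball or an isotonic cone are removed from the matrix and enforced by projection. They report $1.7$–$4.3$ times fewer iterations on the QUBO relaxation and $13.6$–$52.3$ times fewer on the joint replenishment problem (JRP). Their theory compares an upper bound for the absorbed formulation with an upper bound for the standard one. It therefore neither proves a saving nor limits one. Nor does it say whether a better standard form could give the same saving.

This paper answers these questions for the local condition number $\kappa$ defined in Section 2. We call $\kappa_{\rm std}/\kappa_{\rm abs}$ the *gain*. There are three contributions.

- **A ceiling on the gain.** For every LP, the gain over an explicitly scaled standard form is at least $1$ and at most a constant times a condition number of the worst absorbed block (Theorem 1). Gains from different blocks do not compound.
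- **Matching lower bounds.** For each kind of set in the catalogue of [6], we construct LPs that attain the ceiling, even against extended formulations of unlimited size (Theorems 2 and 3, Table 1). The $\ell_1$ ball is worth quadratically more than the simplex, although one algorithm projects onto both. A weighted simplex on three coordinates can give an arbitrarily large gain.
- **The two case studies.** On QUBO the gain is bounded, and the explicit rates of [6] hold, up to constants, without absorption (Theorem 4). On the JRP we find the exact order of the worst-case gain (Theorem 5). Both results omit redundant variable bounds from the standard form.

| Block on $g$ coordinates | Worst-case gain | Lower bound holds against |
|---|---|---|
| simplex | $\Theta(\sqrt g)$ | all reformulations |
| weighted simplex, weight ratio $\le\Gamma$ | $\Theta(\Gamma\sqrt g)$ | all reformulations |
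| nonnegative isotonic cone | $\Theta(g)$ | all reformulations |
| $\ell_1$ ball | $\Theta(g)$ | blockwise reformulations |

*Table 1: The gain for $g\ge3$. Reformulations are those of Definition 2.*

The ceiling builds on Hoffman's bound [9] and the Lipschitz behavior of LP solutions [13, 15]. The lower bounds pair slacks with dual certificates, as in Yannakakis's theorem [18]. They cancel unknown scalings around a cycle, a device used for circuit imbalances in [5].

**Notation.** Unmarked norms and distances are Euclidean, and matrix norms are spectral. $N_S$ is the normal cone of $S$, and $e_k$ is a unit coordinate vector. A box is a product of closed intervals, possibly unbounded or degenerate. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 PDHG and the condition number of a formulation

### 2.1 The algorithm

A *formulation* is a problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \langle c,x\rangle+\langle y,q-Ax\rangle$$
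with polyhedra $\mathcal X,\mathcal Y$, a coupling matrix $A\ne0$, and a nonempty saddle set $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$. It is in *standard form* if $\mathcal X$ and $\mathcal Y$ are boxes. Write $v=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and
$$F(v):=Sv+\varrho+N_{\mathcal Z}(v),\qquad Sv:=(-A^\top y,\,Ax),\qquad \varrho:=(c,-q).$$
An element $\xi=(\xi_x,\xi_y)$ of $F(v)$ is a *residual* at $v$.

A diagonal scaling with weights $\Lambda_{\mathcal X},\Lambda_{\mathcal Y}$ is the change of coordinates $(x,y)\mapsto(\Lambda_{\mathcal X}^{1/2}x,\Lambda_{\mathcal Y}^{1/2}y)$. We treat it, and the primal weight, as part of the formulation. *Pock–Chambolle scaling* [14] weights each coordinate by the $\ell_1$ norm of its column or row, which makes $\|A\|\le1$.

Suppose $\|A\|\le 1$, and let $\mathcal T$ be one PDHG step with step size $\eta\in(0,1)$. It is characterized [7] by
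$$P(v-\mathcal Tv)\in F(\mathcal Tv),\qquad P:=\begin{bmatrix}I/\eta&A^\top\\A&I/\eta\end{bmatrix},\qquad \frac{1-\eta}{\eta}I\preceq P\preceq\frac2\eta I.$$
Both $\mathcal T$ and $2\mathcal T-I$ are nonexpansive in $\|v\|_P:=\sqrt{v^\top Pv}$. The reflected Halpern iteration $v^{k+1}=\frac{k+1}{k+2}(2\mathcal Tv^k-v^k)+\frac1{k+2}v^0$ satisfies
$$\|v^k-\mathcal Tv^k\|_P\le\frac{\operatorname{dist}_P(v^0,\mathcal Z^\star)}{k+1}.\tag{1}$$
This is [6, Proposition 1(a)], taken from [10, 12].

### 2.2 The condition number

**Definition 1.** The *modulus* $\gamma$ is the infimum of all $\gamma'\ge0$ such that $\operatorname{dist}(v,\mathcal Z^\star)\le\gamma'\|\xi\|$ whenever $\xi\in F(v)$ and $\|\xi\|$ is below some positive threshold. The *condition number* is $\kappa:=1+\|A\|\gamma$.

**Lemma 1.** *The modulus is finite. Scaling with weights $\Lambda_{\mathcal X},\Lambda_{\mathcal Y}$ multiplies it by at most $(\|\Lambda_{\mathcal X}\|\|\Lambda_{\mathcal Y}\|)^{1/2}$. If both weights are multiples of the identity, $\kappa$ is unchanged.*

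Thus $\kappa$ does not depend on the primal weight, and we may normalize $\|A\|=1$. The next result shows that a ratio of condition numbers is a ratio of worst-case iteration counts.

**Proposition 1.** *Let $\|A\|=1$ and fix $\eta\in(0,1)$.*

*(a) From every start close enough to $\mathcal Z^\star$, the reflected Halpern iteration halves $\operatorname{dist}_P(\cdot,\mathcal Z^\star)$ within $\lceil4\kappa/\eta\rceil$ steps.*

*(b) There are starts arbitrarily close to $\mathcal Z^\star$ from which halving takes at least $(1-\eta)\kappa/16$ evaluations of $\mathcal T$. This holds for every method that forms its points by applying $\mathcal T$ or $2\mathcal T-I$ and taking convex combinations.*

Part (b) covers averaging, anchoring and arbitrary restart times. Both results are proved in Appendix A.

## 3 What absorption can gain

Let each of $\mathcal X$ and $\mathcal Y$ be a product of a box and some *blocks*, read in the coordinates in which PDHG runs. We allow two kinds of block. For each we fix a description and a number $\chi\geq1$.

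**Row blocks.** Here $B=\{v\in\mathcal B:Gv\ge r\}$, where $\mathcal B$ is a box, $G\neq0$, and some rows may be equalities. Let $\mathcal H(G)$ be the largest norm of the inverse of a nonsingular square submatrix of $G$. Set $\chi:=\|G\|\,\mathcal H(G)$, and multiply all rows by one constant so that $\mathcal H(G)=1$.

A weighted simplex $\{v\ge0:w^\top v=r\}$ has $\chi=\|w\|/\min_kw_k\le\Gamma\sqrt g$, where $\Gamma=\max_k w_k/\min_k w_k$. The max-selection blocks of [6] are simplices in $\mathcal Y$, so they have $\chi=\sqrt g$. The rows $v_1\le\dots\le v_g$ form a totally unimodular matrix of norm at most $2$. Inverses of its submatrices have entries in $\{0,\pm1\}$, so $\chi\le2g$.

**Balls.** Here $B=\{v\in\mathbb R^g:\|v\|_1\le r\}$ with $r>0$. Describe it by
$$v=w^+-w^-,\qquad \mathbf 1^\top(w^++w^-)\le r,\qquad w^\pm\ge0,$$
and give $w^\pm$ the weight $1/g$. The scaled rows are mutually orthogonal, with norms $\sqrt{2g+1}$ and $\sqrt2\,g$. Set $\chi:=2g$.

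The *dualized formulation* carries a multiplier for every row of these descriptions, so it is in standard form. For a block in $\mathcal Y$, the two players exchange roles.

**Theorem 1 (Ceiling).** *Normalize $\|A\|=1$ and let $\chi$ be the largest value over the blocks. The absorbed and dualized formulations satisfy*
$$\kappa_{\rm abs}\le\kappa_{\rm std}\le O(\chi)\,\kappa_{\rm abs}.$$

The proof needs one fact about a single block, proved in Appendix B. Consider $\min_{v\in B}\langle h,v\rangle$ in dualized form, and let $u$ collect its new variables and multipliers. Call $(v,u)$ an *$\varepsilon$-solution for $h$* if it has a residual of norm at most $\varepsilon$ whose $v$-component is zero.

**Lemma 2.** *Each block has a threshold $\varepsilon_0>0$ with the following property. Let $(v,u)$ be an $\varepsilon$-solution for $h$, with $\varepsilon<\varepsilon_0$.*

*(a) There are $v',h'$ such that $v'$ minimizes $\langle h',\cdot\rangle$ over $B$ and $\|v-v'\|+\|h-h'\|=O(\varepsilon)$.*

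*(b) If $v^\star$ minimizes $\langle h^\star,\cdot\rangle$ over $B$, there is a $0$-solution $(v^\star,u^\star)$ for $h^\star$ with*
$$\|u-u^\star\|=O(\varepsilon+\|v-v^\star\|+\|h-h^\star\|).$$

*For the simplex of total $r>0$, and for $[0,r]$ described by the bound $v\ge0$ and the row $v\le r$, one can take $\varepsilon_0=r$.*

*Proof of Theorem 1.* We show that whenever $\|A\|\le2$,
$$\gamma_{\rm abs}\le\gamma_{\rm std}\le O(1+\gamma_{\rm abs}).\tag{2}$$
This suffices. The new coupling matrix contains $A$, and the entries added by different blocks lie in disjoint rows and columns. Its norm is therefore between $\|A\|$ and $\|A\|+\chi$.

Let $\xi$ be an absorbed residual at $v$. Then $v$ minimizes the cost $Sv+\varrho-\xi$ over $\mathcal Z$. By LP duality, $(\xi,0)$ is a dualized residual at some $(v,u)$. Dualized saddle points project to absorbed ones, which gives the first inequality.

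Now let $(\xi,\zeta)$ be a dualized residual at $(v,u)$, of small norm $\varepsilon$, and put $h:=Sv+\varrho-\xi$. On each block $B$, the pair $(v_B,u_B)$ is a $\|\zeta_B\|$-solution for $h_B$. Apply Lemma 2(a) to each block, leave the box coordinates unchanged, and sum the squared bounds. This gives $(v',h')$ within $O(\varepsilon)$ of $(v,h)$, with $v'$ minimizing $h'$ over $\mathcal Z$.

Hence $Sv'+\varrho-h'$ is an absorbed residual at $v'$ of norm $O(\varepsilon)$. So some absorbed saddle point $v^\star$ has $\|v-v^\star\|=O((1+\gamma_{\rm abs})\varepsilon)$. The same bound holds for $\|h-h^\star\|$, where $h^\star:=Sv^\star+\varrho$. Lemma 2(b) extends $v^\star$ to a dualized saddle point within $O((1+\gamma_{\rm abs})\varepsilon)$ of $(v,u)$. ∎

## 4 What a standard form cannot recover

### 4.1 The instances

Let $B\subseteq\mathbb R^g$ be a polyhedron, and let $V$ be the linear space parallel to its affine hull. Gradients of affine functions on $B$ are taken in $V$. Choose a number $\lambda\ge1$, a point $o$ in the relative interior of $B$, and affine functions $a,b$ with unit gradients. We require that $a\ge0$ on $B$, with a unique zero $p\in B$. Complete $b_1:=\nabla b$ to an orthonormal basis $b_1,\dots,b_d$ of $V$.

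For $q=(q_1,q_1',q_2,q_2')$, let $Q(q)$ be the set of $(x^1,x^2)\in B\times B$ that satisfy, for both $(i,j)=(1,2)$ and $(i,j)=(2,1)$,
$$\phi_i(x)-a(x^i)\ge q_i,\qquad \pm\langle b_l,x^j-o\rangle\le q_i'\quad(2\le l\le d),\qquad\text{where }\phi_i(x):=\frac{b(x^j)-b(o)}{\lambda}.\tag{3}$$

*Instance $i$* minimizes $\phi_i$ over $Q(q)$ with $(q_i,q_i')=(0,\delta)$ and $(q_j,q_j')=(-D,D)$. Here $\delta>0$ is small enough that the cube
$$C:=\Big\{o+\sum_{l\ge2}t_lb_l:\ |t_l|\le\delta\Big\}$$
lies in the relative interior of $B$. The number $D$ is large enough that the rows indexed by $j$ are slack whenever $x^i=p$ and $x^j\in C$.

The two instances share one matrix. In instance $i$ we have $\phi_i\ge a(x^i)\ge0$, so the optimal value is $0$ and the optimal set is $\{x^i=p,\ x^j\in C\}$. For small $\varepsilon>0$, the point
$$x^i=p,\qquad x^j=o+\varepsilon b_1\tag{4}$$
satisfies every row of (3) strictly. The absorbed formulation projects onto $B\times B$.

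**Lemma 3.** *Both instances have $\lambda\le\kappa_{\rm abs}\le4\lambda$.*

*Proof.* The two rows containing $a$ form a matrix of norm between $1$ and $2$, and the other rows form one of norm at most $\sqrt2$. So $1\le\|A\|\le\sqrt6$, and it suffices to show $\gamma=\lambda$.

Let $y$ and $y_l^\pm$ be the multipliers of the rows indexed by $i$. Stationarity at $x^j=o$ shows that the unique dual optimum has $y=1$ and all other multipliers zero.

Take a point with a small residual $\xi$. By Lemma 1 it is close to the compact saddle set. Hence $y$ is close to $1$, $x^j$ is relatively interior, and the rows indexed by $j$ have zero multipliers. At most one of $y_l^\pm$ is positive, since otherwise the residuals of those two rows would sum to $2\delta$. Also, $x^i$ minimizes the cost $y\nabla a-\xi_{x^i}$ over $B$. Since $-\nabla a$ is interior to $N_B(p)$, this forces $x^i=p$.

Put $t_l:=\langle b_l,x^j-o\rangle$. The squared distance to the saddle set is
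$$(1-y)^2+t_1^2+\sum_{l\ge2}\big[(y_l^+-y_l^-)^2+(|t_l|-\delta)_+^2\big].$$
The residual in $x^j$ has components $(1-y)/\lambda$ and $y_l^+-y_l^-$ along the basis. The residual of the first row is $t_1/\lambda$. The $l$th pair of rows contributes at least $(|t_l|-\delta)_+$. Thus $\gamma\le\lambda$. Perturbing only $y$ at a saddle point gives equality. ∎

**Definition 2.** A *reformulation* of (3) is a system $\hat Q(q)=\{z\in\text{box}:Mz\ge\hat q\}$, with equality rows allowed, together with an affine map $\pi$ such that $\pi\hat Q(q)=Q(q)$ for all $q$. The matrix $M\neq0$ and the map $\pi$ are fixed, while $\hat q$ and the finite bounds are affine in $q$. Instance $i$ minimizes $\phi_i\circ\pi$ with every row dualized.

A reformulation is *blockwise* if it replaces each copy of $B$ by a fixed system $\hat B_i$, in its own variables, that maps affinely onto $B$, and keeps the rows (3) up to positive multiples.

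There is no limit on size or density. Reformulations include all diagonal scalings, redundant rows, linear changes of variables, and exact orthonormalization of the equality rows. The dualized formulation of Section 3 is blockwise.

### 4.2 Certificates

Consider an LP of the form in Definition 2, with its rows multiplied by one constant so that $\|M\|=1$. Let $\sigma(z)$ list the slacks of those rows and finite bounds that are not tight on the whole feasible set.

A *certificate* of an affine function $f$ is a vector $s\ge0$ with $f=\langle s,\sigma\rangle$ on the feasible set. By LP duality, every $f$ with minimum $0$ has one. Its certificates form a compact set, because some feasible point has $\sigma>0$. Let $\nu(f)$ be their largest norm. Certificates add, and nonnegativity gives
$$\|s-s'\|\le\|s+s'\|,\qquad \|s\|\le\|s+s'\|.\tag{5}$$

**Lemma 4.** *Let the objective $\phi$ have minimum $0$, and let $\rho$ be a vector. If $\phi+\langle\rho,\sigma\rangle$ attains its maximum over the feasible set at a minimizer $z$ of $\phi$, then $\nu(\phi)\le4\kappa\|\rho\|$.*

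*Proof.* Let $f$ be that maximum minus $\phi+\langle\rho,\sigma\rangle$. Then $f\ge0$ on the feasible set and $f(z)=0$. For small $\varepsilon>0$, the point $z$ minimizes
$$\phi_\varepsilon:=(1+\varepsilon)\phi+\varepsilon f=\phi-\varepsilon\langle\rho,\sigma\rangle+\text{const}.$$
By (5), $\phi_\varepsilon$ has a certificate $s_\varepsilon$ of norm at least $(1+\varepsilon)\nu(\phi)$.

The function $\phi_\varepsilon-\langle s_\varepsilon,\sigma\rangle$ vanishes on the feasible set. LP duality therefore writes it as a combination, with valid signs, of the constraints that are always tight. So $s_\varepsilon$ extends to a dual optimum for $\phi_\varepsilon$. Let $y$ be its row multipliers.

The linear part of $\sigma$ has norm at most $\sqrt3$. Hence the cost vectors of $\phi$ and $\phi_\varepsilon$ differ by some $\Delta$ with $\|\Delta\|\le\sqrt3\,\varepsilon\|\rho\|$, and $(z,y)$ has a residual of norm $\|\Delta\|$ in the original LP. Some dual optimum $y^\star$ for $\phi$ then has $\|y-y^\star\|\le(\gamma+\frac12)\|\Delta\|$. The two reduced-cost vectors differ by at most $(\gamma+\frac32)\|\Delta\|$.

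For a variable with distinct bounds, the bound multipliers are the positive and negative parts of its reduced cost. Bounds of fixed variables do not occur in $\sigma$. So $y^\star$ yields a certificate of $\phi$ within $2\kappa\|\Delta\|$ of $s_\varepsilon$, and
$$(1+\varepsilon)\nu(\phi)\le\nu(\phi)+2\sqrt3\,\kappa\varepsilon\|\rho\|.\qquad∎$$

### 4.3 Simplices and the isotonic cone

**Theorem 2.** *Let $B$ and $\theta_0$ be one of the following.*

*(a) $B=\{x\ge0:\ x_1+\Gamma\sum_{k=2}^gx_k=1\}$ with $g\ge3$ and $\Gamma\ge1$, and $\theta_0=\Gamma\sqrt{g-2}$.*

*(b) $B=\{0\le x_1\le\dots\le x_g\}$ and $\theta_0=g$.*

*There are functions $a,b$ such that, for every $\lambda\ge1$, both instances have $\lambda\le\kappa_{\rm abs}\le4\lambda$, while every reformulation has $\kappa\ge\lambda\theta_0/4$ on at least one of them.*

*Proof.* We place $B$ in a narrow wedge, and then use certificates for the two sides of the wedge in one instance to perturb the other.

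*Step 1: a narrow wedge.* We find affine functions $f,f'\ge0$ on $B$, with a unique common zero, such that
$$\theta:=\frac{\|\nabla(f-f')\|}{\|\nabla(f+f')\|}\ge\theta_0.$$

In case (a), split $\{2,\dots,g\}$ into sets $L,R$ whose sizes differ by at most one. Put $f=\Gamma\sum_{k\in L}x_k$ and $f'=\Gamma\sum_{k\in R}x_k$. On $B$ we have $f+f'=1-x_1$, so the denominator is at most $1$. The vector $\mathbf 1_L/|L|-\mathbf 1_R/|R|$ lies in $V$ and has norm at most $2/\sqrt{g-2}$. The derivative of $f-f'$ along it is $2\Gamma$, so the numerator is at least $\Gamma\sqrt{g-2}$.

In case (b), set $x_0=0$. Let $f$ and $f'$ be the sums of $(g+1-k)(x_k-x_{k-1})$ over odd and even $k$, respectively. Then $f+f'=\sum_kx_k$, while the coefficients of $f-f'$ have absolute values $1,3,\dots,2g-1$. So $\theta^2=(4g^2-1)/3\ge g^2$.

Scale $f,f'$ by one constant so that $a:=f+f'$ has a unit gradient, and put $b:=(f-f')/\theta$. Lemma 3 gives the bounds on $\kappa_{\rm abs}$.

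*Step 2: the two lifted feasible sets have parallel affine hulls.* Fix a reformulation with $\|M\|=1$, and let $q^{(i)}$ be the data of instance $i$. By (4), $q^{(i)}$ is interior to the set of $q$ with $Q(q)\ne\emptyset$. It is therefore a proper convex combination of $q^{(j)}$ and another such vector.

Combining lifted points in the same proportions shows that an inequality that is slack somewhere in $\hat Q(q^{(j)})$ is slack somewhere in $\hat Q(q^{(i)})$. Hence the same constraints are always tight in both instances. The affine hulls are parallel, and the two maps $\sigma$ have the same linear part.

*Step 3: transfer.* In instance $i$, the objective $\phi_i$ is the sum of $f(x^i)$, $f'(x^i)$ and $\phi_i-a(x^i)$. Each of these has minimum $0$. Let $s,s'$ be certificates of the first two. By (5),
$$\nu_i:=\nu(\phi_i)\ge\|s-s'\|.$$
Moreover $\nu_i>0$, since $\phi_i$ is positive at (4).

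Put $\rho:=-(s-s')/(\lambda\theta)$. Since $\phi_j=(f-f')(x^i)/(\lambda\theta)+\text{const}$, the function $\phi_j+\langle\rho,\sigma\rangle$ is constant on $\hat Q(q^{(i)})$. By Step 2 it is also constant on $\hat Q(q^{(j)})$. Lemma 4, applied to instance $j$, gives
$$\nu_j\le\frac{4\kappa_j}{\lambda\theta}\,\nu_i.$$
Multiplying the inequalities for $j=1$ and $j=2$ gives $\kappa_1\kappa_2\ge(\lambda\theta/4)^2$. ∎

Taking $\Gamma=1$ gives the simplex. Exchanging the two players gives the same bound for max-selection, against reformulations of the dual LP.

### 4.4 The $\ell_1$ ball

For the ball we combine two effects. Certificates lose accuracy at a sharp vertex, and lifted points move quickly near a face where nearly parallel facets meet. A formulation can trade one effect against the other, but their product remains of order $g$.

**Theorem 3.** *Let $B$ be the unit $\ell_1$ ball in $\mathbb R^g$, with $g\ge2$ and $k=\lfloor g/2\rfloor$. Put*
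$$a=1-x_1,\qquad \tau=1-\sum_{l\le k}x_l,\qquad b=-\tau/\sqrt k.$$
*For every $\lambda\ge1$ and every blockwise reformulation, there is an instance with $\lambda\le\kappa_{\rm abs}\le4\lambda$ on which the reformulation has $\kappa\ge\lambda k/16$. The objective and right-hand side of this instance may depend on the reformulation, but its matrix does not.*

*Proof.* Normalize $\|M\|=1$. Let $o_t:=\frac{1-t}{k}\sum_{l\le k}e_l$, so that $\tau(o_t)=t$ and $\langle b_l,o_t\rangle=0$ for $l\ge2$. We will take $o=o_t$, which affects only the right-hand side of (3).

*Step 1: a tradeoff within one lifted ball.* Take slacks and certificates on one system $\hat B$, and put $\nu:=\nu(a)$. For $\varsigma\in\{\pm1\}^k$, let
$$f_\varsigma:=\tau-\sum_{l\le k}\varsigma_lx_{k+l}.$$
Both $f_\varsigma$ and $2a-f_\varsigma$ are nonnegative on $B$ and vanish at $e_1$. By (5), $f_\varsigma$ has a certificate $s_\varsigma$ with $\|s_\varsigma\|\le2\nu$.

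Let $J$ index the slacks that vanish on every lift of $o_0$. Since $f_\varsigma(o_0)=0$, each $s_\varsigma$ is supported on $J$. Let $u_l^\pm\ge0$ be the value of $\sigma_J$ at some lift of $\pm e_{k+l}$. Then $\langle s_\varsigma,u_l^\pm\rangle=1\mp\varsigma_l$. Put $\mu:=\frac12\max_l\|u_l^++u_l^-\|$.

Averaging over all sign vectors and using (5), we find a $\varsigma$ with
$$\Big\|\sum_l\varsigma_l(u_l^--u_l^+)\Big\|^2\le\sum_l\|u_l^--u_l^+\|^2\le4k\mu^2.$$
The inner product of this sum with $s_\varsigma$ equals $2k$. By Cauchy–Schwarz,
$$\nu\mu\ge\sqrt k/2.\tag{6}$$
This is a factorization-norm estimate for a sign matrix, of the kind studied in [11].

*Step 2: a steep lifted direction.* Let $\rho$ be the unit vector along a longest $u_l^++u_l^-$. For $t\in[0,2]$ and $\delta\ge0$, define
$$\psi_\delta(t):=\max\{\langle\rho,\sigma_J(z)\rangle:\ z\in\hat B,\ \tau(\pi z)=t,\ |\langle b_l,\pi z\rangle|\le\delta\text{ for }l\ge2\}.$$
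Lifts of $o_t$ are feasible. Because $B$ is bounded, a recession direction of $\hat B$ preserves the lifts of $o_0$, and so does not change $\sigma_J$. The maximum is therefore finite. As an LP value, it is concave and continuous in $(t,\delta)$.

We have $\psi_0(0)=0$. Also $\psi_0(1)\ge\mu$, because the midpoint of the lifts of $\pm e_{k+l}$ is a lift of $o_1=0$. Choose a small $t>0$ and then a small $\delta>0$, so that $\psi_\delta(1)-\psi_\delta(t)\ge\mu/2$ and the cube $C$ around $o_t$ is interior to $B$. Any supergradient $\beta$ of $\psi_\delta$ at $t$ then satisfies $\beta\ge\mu/2$.

*Step 3: couple the two balls.* Write $\nu_i,\mu_i$ for the quantities of $\hat B_i$. Form instance $i$ with the $t,\delta,\rho,\beta$ that Step 2 gives for $\hat B_j$. By (4), the slack vector of this LP includes those of both lifted balls. Since $\phi_i=a(x^i)+(\phi_i-a(x^i))$, we get $\nu(\phi_i)\ge\nu_i$ from (5).

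Here $\phi_i=(t-\tau(x^j))/(\lambda\sqrt k)$. By the supergradient inequality, $\langle\rho,\sigma_J(z^j)\rangle-\beta\tau(x^j)$ attains its maximum over the feasible set at a point with $\tau(x^j)=t$ and $x^i=e_1$. That point minimizes $\phi_i$. Lemma 4, applied with the vector $\rho/(\beta\lambda\sqrt k)$ padded by zeros, gives
$$\kappa_i\ge\frac{\beta\lambda\sqrt k\,\nu_i}{4}\ge\frac{\lambda\sqrt k\,\nu_i\mu_j}{8}.$$
Multiplying over $i=1,2$ and using (6) gives $\kappa_1\kappa_2\ge(\lambda k/16)^2$. Lemma 3 gives the bounds on $\kappa_{\rm abs}$. ∎

## 5 Applications

### 5.1 Quadratic unconstrained binary optimization (QUBO)

Let $W$ be a symmetric $n\times n$ matrix. Its positive and negative off-diagonal entries define edge sets $E_+$ and $E_-$, with $m$ edges in all. Assume that every node has an edge. Put $d_i=W_{ii}$, and $w_e=2|W_{ij}|$ for $e=\{i,j\}$. The standard relaxation is
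$$\min_{x\in[0,1]^n,\,z}\ d^\top x+\sum_{e\in E_+}w_ez_e-\sum_{e\in E_-}w_ez_e\quad\text{s.t.}\quad
\begin{cases}z_e\ge x_i+x_j-1,\ \ z_e\ge0,&e\in E_+,\\ z_e\le x_i,\ \ z_e\le x_j,&e\in E_-.\end{cases}\tag{7}$$
On $E_+$, the constraint $z_e\ge0$ is a variable bound. The other bounds on $z$ in [6] hold automatically at optimality, and we omit them.

The absorbed formulation of [6] eliminates $z$ and keeps one multiplier $y_e\in[0,w_e]$ per edge. It gives $x_i$ the weight $\deg(i)$ and $y_e$ the weight $2$.

**Theorem 4.** *Give (7) the Pock–Chambolle scaling.*

*(a) On every instance, $\kappa_{\rm std}=\Theta(\kappa_{\rm abs})$.*

*(b) Suppose $d,w$ are integral and $n\ge5$, and divide the objective by $\|(d;w)\|$. Run the reflected Halpern iteration on (7) from the origin with $\eta=\frac12$. Without restarts, $\|v^k-\mathcal Tv^k\|_P=O(\sqrt m/(k+1))$. If it restarts from $\mathcal Tv^k$ whenever this quantity has fallen by a factor $\exp(1)$, every epoch has length $O(\|W\|_Fm\sqrt n)$.*

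The orders in (b) are those that [6, Theorem 1] obtains after absorption.

*Proof.* (a) For $e\in E_-$, replace $y_e$ by the point $(y_e,w_e-y_e)$ of a simplex, with unit weights. This is an isometry that preserves the saddle function. It therefore preserves distances and least residual norms. Before and after the replacement, the coupling norm lies in $[1/\sqrt2,1]$.

Dualize these simplices, and the rows $y_e\le w_e$ for $e\in E_+$, as in Section 3. The new multipliers are the $z_e$, and the result is (7). The weights compare as follows.

| | $x_i$ | $z_e$ on $E_+$ | $z_e$ on $E_-$ | rows on $E_+$ | rows on $E_-$ |
|---|---|---|---|---|---|
| Section 3 | $\deg(i)$ | $1/2$ | $1$ | $2$ | $1$ |
| Pock–Chambolle | $\deg(i)$ | $1$ | $2$ | $3$ | $2$ |

They agree within a factor $2$, and all coupling norms are $\Theta(1)$. So (2) and Lemma 1 give (a).

(b) Under these assumptions and at $\eta=\frac12$, [6, Proposition 4] states that the absorbed formulation satisfies
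$$\operatorname{dist}_P(v,\mathcal Z^\star)\le\bar\gamma\,\|v-\mathcal Tv\|_P\quad\text{for all }v,\qquad \bar\gamma:=1+32\|W\|_Fm\sqrt n.$$
By (10) in Appendix A, it satisfies $\operatorname{dist}(v,\mathcal Z^\star)\le\bar\gamma\|\xi\|$ for residuals of every size. The proof of Theorem 1 then needs the residual to be small only for Lemma 2.

The normalized $w_e$ are at least $1/\|(d;w)\|\ge1/(\sqrt2\|W\|_F)$. Hence (7) satisfies
$$\operatorname{dist}(v,\mathcal Z^\star)\le O(\bar\gamma)\|\xi\|\tag{8}$$
whenever $\|\xi\|\le c_0/\|W\|_F$, for an absolute constant $c_0>0$.

A saddle point of (7) has $x$ and $z$ between $0$ and $1$, and multipliers at most $w_e$. So the origin is within $O(\sqrt m)$ of $\mathcal Z^\star$, and (1) gives the first claim.

By nonexpansiveness, all iterates and their images under $\mathcal T$ stay within $O(\sqrt m)$ of $\mathcal Z^\star$. At such points (8) also holds for larger residuals, because $\sqrt m\|W\|_F\le\bar\gamma$. By (9) in Appendix A, every anchor has $\operatorname{dist}_P(v,\mathcal Z^\star)\le O(\bar\gamma)\|v-\mathcal Tv\|_P$. Then (1) ends its epoch within $O(\bar\gamma)$ steps. ∎

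### 5.2 The joint replenishment problem (JRP)

For $N,T\ge2$ and nonnegative costs, the relaxation is
$$\min_{x\ge0,\,y,\,z}\ \sum_sK_0z_s+\sum_{i,s}K_iy_{is}+\sum_{i,\,s\le t}H_{ist}x_{ist}\quad\text{s.t.}\quad\sum_{s\le t}x_{ist}=1,\quad x_{ist}\le y_{is},\quad x_{ist}\le z_s.$$
We omit the implied bounds $y,z\ge0$. The absorbed formulation of [6] is
$$\min_x\max_{\tilde Y,\tilde Z}\ \langle H+\tilde Y+\tilde Z,\,x\rangle$$
over the simplices $\sum_sx_{ist}=1$, $\sum_t\tilde Y_{ist}=K_i$ and $\sum_{i,t}\tilde Z_{ist}=K_0$. It has unit weights and coupling norm $\sqrt2$. Normalizing the costs amounts to changing the primal weight, so it does not affect $\kappa$.

**Theorem 5.** *(a) On every instance, the gain is $O(\sqrt{NT})$ over the unscaled standard form and $O(T\sqrt N)$ over its Pock–Chambolle scaling.*

*(b) Let $K_i=K_0=1$, $H_{i1t}=0$, and $H_{ist}=3$ for $s\ge2$. Then $\kappa_{\rm abs}=1$. The standard form has $\kappa\ge\sqrt{NT}$ under every diagonal scaling, and $\kappa\ge T\sqrt{N/2}$ under Pock–Chambolle scaling.*

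*Proof.* (a) The unscaled standard form is the dualized formulation of Section 3. Its coupling norm is at most $\sqrt2+\sqrt{NT}$, so (2) gives the first bound. Under Pock–Chambolle scaling, the largest primal weight is $NT$, the largest dual weight is $T$, and the coupling norm is at most $1$. Lemma 1 and (2) give the second bound.

(b) Let $x^\star$ serve every demand from period $1$. For all feasible $(\tilde Y,\tilde Z)$, the entries of $H+\tilde Y+\tilde Z$ are at most $2$ for $s=1$ and at least $3$ for $s\ge2$. So an absorbed residual of norm below $\frac12$ forces $x=x^\star$. Since $x^\star$ is constant on the index set of each dual simplex, every feasible $(\tilde Y,\tilde Z)$ forms a saddle point with it. Hence $\gamma_{\rm abs}=0$.

In the standard form, the unique primal optimum is $x^\star$ with $y_{i1}=z_1=1$ and all other order variables zero. The dual optima are the feasible $(\tilde Y,\tilde Z)$, with assignment multipliers $u_{it}=\tilde Y_{i1t}+\tilde Z_{i1t}$.

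Fix a diagonal scaling, and let $\Lambda_z$ be the weight of $z_1$. Among the $NT$ rows $x_{i1t}\le z_1$, let row $(i,t)$ have the largest weight $\Lambda_*$. The column of $z_1$ shows that the coupling norm is at least $\sqrt{NT/(\Lambda_z\Lambda_*)}$.

Take a saddle point with $\tilde Z_{i1t}=1$, and raise $\tilde Z_{i1t}$ and $u_{it}$ by $\varepsilon$. The new point has a residual supported on $z_1$, of scaled norm $\varepsilon/\sqrt{\Lambda_z}$. Every dual optimum has $\tilde Z_{i1t}\le1$, so the distance to the saddle set is at least $\varepsilon\sqrt{\Lambda_*}$. Thus $\gamma\ge\sqrt{\Lambda_z\Lambda_*}$ and $\kappa\ge\sqrt{NT}$.

Under Pock–Chambolle scaling, $\Lambda_z=NT$ and $\Lambda_*=2$, so the coupling norm is at least $1/\sqrt2$. Take a saddle point with $\tilde Y_{11T}=\tilde Z_{11T}=1$, and raise $x_{11T}$, $y_{11}$ and $z_1$ by $\varepsilon$. The rows that become slack have zero multipliers. The only violation is in the assignment row $(1,T)$, of scaled norm $\varepsilon/\sqrt T$. The distance to the saddle set is at least $\varepsilon\sqrt{NT}$. Hence $\gamma\ge T\sqrt N$. ∎

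## 6 Conclusions

The worst-case local gain from absorption is set by the absorbed blocks, and Table 1 gives its order for the catalogue of [6]. The gain is bounded for QUBO and can grow with the instance for the JRP. This agrees in direction with the iteration counts in [6]. Those experiments use cold starts and adaptive primal weights, whereas our lower bounds concern worst-case nearby starts and fixed step sizes. Our results do not limit savings in memory or in the cost of an iteration.

Two questions remain. Theorem 3 covers only blockwise reformulations. Against arbitrary ones, the proof of Theorem 2 with $f,f'=1-x_1\pm\sum_{l\ge2}x_l$ gives a gain of $\Omega(\sqrt g)$ for the ball, and we do not know whether order $g$ persists. Also, the instance in Theorem 5(b) is easy after absorption. We have not shown that the same gain occurs on ill-conditioned JRP instances.

## Appendix A. Proofs for Section 2

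*Proof of Lemma 1.* Finiteness is due to Robinson [15], and we recall the argument because we use it again. For a face $\mathcal F$ of $\mathcal Z$, let $\mathcal N$ be the normal cone of $\mathcal Z$ along the relative interior of $\mathcal F$. The pairs $(v,\xi)$ with $v\in\mathcal F$ and $\xi-Sv-\varrho\in\mathcal N$ form a polyhedron. The graph of $F$ is the union of these finitely many polyhedra.

Their projections onto $\xi$ are closed. So if $\xi$ is small, a polyhedron containing $(v,\xi)$ also contains some $((x^0,y^0),0)$. Hoffman's bound on these polyhedra gives $\gamma<\infty$.

Both $\mathcal F$ and $\mathcal N$ are products. Hence $(0,\xi_y)\in F(x,y^0)$ and $(\xi_x,0)\in F(x^0,y)$. For every $\gamma'>\gamma$ and all small $\xi$, it follows that
$$\operatorname{dist}(x,\mathcal X^\star)\le\gamma'\|\xi_y\|,\qquad\operatorname{dist}(y,\mathcal Y^\star)\le\gamma'\|\xi_x\|.$$
Scaling multiplies points by $\Lambda^{1/2}$ and residuals by $\Lambda^{-1/2}$, which gives the stated factor. For scalar weights, the inverse scaling shows that the factor is exact, and $\|A\|$ is divided by the same factor. ∎

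*Proof of Proposition 1.* We use two conversions, valid whenever $\|A\|\le1$.

First, $\xi=P(v-\mathcal Tv)$ is a residual at $\mathcal Tv$ of norm at most $\sqrt{2/\eta}\,\|v-\mathcal Tv\|_P$. If $\operatorname{dist}(\mathcal Tv,\mathcal Z^\star)\le\gamma'\|\xi\|$, the triangle inequality gives, as in [12, Proposition 2],
$$\operatorname{dist}_P(v,\mathcal Z^\star)\le(1+2\gamma'/\eta)\,\|v-\mathcal Tv\|_P.\tag{9}$$

Second, if $\xi\in F(v)$, then $v=\mathcal T(v+P^{-1}\xi)$. Nonexpansiveness gives
$$\|v-\mathcal Tv\|_P\le\|P^{-1}\xi\|_P\le\sqrt{\eta/(1-\eta)}\,\|\xi\|.\tag{10}$$

(a) By (1), a nearby start makes all these residuals small. So (9) applies with $\gamma'=\gamma+\frac12$, and its constant is at most $2\kappa/\eta$. Combining (9) with (1) proves the claim.

(b) From a start outside $\mathcal Z^\star$, at least one evaluation is needed. This settles the case $\gamma=0$. Otherwise, choose $v^0$ with an arbitrarily small residual $\xi$ such that $\operatorname{dist}(v^0,\mathcal Z^\star)>\gamma\|\xi\|/2$.

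By nonexpansiveness, each evaluation increases the largest $P$-distance from $v^0$ among the generated points by at most $2\|v^0-\mathcal Tv^0\|_P$. Convex combinations do not increase it. Halving requires moving at least $\frac12\operatorname{dist}_P(v^0,\mathcal Z^\star)$. By (10), the number of evaluations is at least
$$\max\Big\{1,\ \frac{(1-\eta)\gamma}{8\eta}\Big\}\ge\frac{(1-\eta)\kappa}{16}.\qquad∎$$

## Appendix B. Proof of Lemma 2

We use Hoffman's bound relative to a box; compare [8, Corollary 1].

**Lemma 5.** *Let $\mathcal B_1,\mathcal B_2$ be boxes such that $\Omega:=\{v\in\mathcal B_1:Gv\in\mathcal B_2\}$ is nonempty. Then every $v\in\mathcal B_1$ satisfies $\operatorname{dist}(v,\Omega)\le\mathcal H(G)\operatorname{dist}(Gv,\mathcal B_2)$.*

*Proof.* Let $v'$ be the projection of $v$ onto $\Omega$. Write $v-v'=G^\top\mu+\mu'$, with $\mu\in N_{\mathcal B_2}(Gv')$ and $\mu'\in N_{\mathcal B_1}(v')$. By Carathéodory's theorem, we may assume that the rows and coordinate vectors used are linearly independent. The rows used then contain a nonsingular square submatrix on columns where $\mu'$ vanishes. Hence $\|\mu\|\le\mathcal H(G)\|v-v'\|$. Finally,
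$$\|v-v'\|^2\le\langle\mu,Gv-Gv'\rangle\le\|\mu\|\operatorname{dist}(Gv,\mathcal B_2).\qquad∎$$

### B.1 Row blocks

Here $\mathcal H(G)=\mathcal H(G^\top)=1$, and $u$ is the vector of row multipliers.

(a) Let $\mathcal B_1$ be the smallest face of $\mathcal B$ containing $v$. Let $\mathcal B_2$ be the box of vectors $t\ge r$ with $t_i=r_i$ on the equality rows and wherever $u_i\ne0$. An $\varepsilon$-solution has $\operatorname{dist}(Gv,\mathcal B_2)\le\varepsilon$.

There are finitely many pairs $(\mathcal B_1,\mathcal B_2)$, and disjoint polyhedra have positive distance. So $G\mathcal B_1$ meets $\mathcal B_2$ when $\varepsilon$ is below a threshold $\varepsilon_0$. For the simplex and the interval, the two can be disjoint only if $\mathcal B_1=\{0\}$, and then their distance is $r$.

Lemma 5 gives $v'\in\mathcal B_1$ with $Gv'\in\mathcal B_2$ and $\|v-v'\|\le\varepsilon$. The pair $(v',u)$ is a $0$-solution for $h$, so we take $h'=h$.

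(b) By (a), $u$ is a dual optimum for $h$. The costs that have a minimizer on $B$ form a convex set. This set is covered by finitely many closed convex cones, on each of which a single point is optimal. We can therefore cut the segment from $h$ to $h^\star$ into finitely many pieces, each with a common minimizer $\bar v$.

For a cost $\bar h$ in such a piece, the dual optima are the multipliers $\bar u$ with valid signs that vanish on the rows slack at $\bar v$ and satisfy
$$G^\top\bar u\in\bar h+N_{\mathcal B}(\bar v).$$
Lemma 5, applied to $G^\top$, moves a dual optimum at one end of the piece to a dual optimum at the other end, by at most the length of the piece. Summing over the pieces gives a dual optimum $u^\star$ for $h^\star$ with $\|u-u^\star\|\le\|h-h^\star\|$. It forms a $0$-solution with every minimizer $v^\star$. ∎

### B.2 Balls

We work in unscaled variables. Take $\varepsilon<\varepsilon_0:=r$ and put $\varepsilon':=\varepsilon/\sqrt g$. The $v$-component of the residual vanishes, so the multiplier of $v=w^+-w^-$ equals $h$. Let $\mu\ge0$ be the multiplier of the budget row, and write $w=(w^+,w^-)$. An $\varepsilon$-solution satisfies:

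- $\|v-w^++w^-\|\le\varepsilon$;
- $\|w\|_1\le r+\varepsilon$, and $\|w\|_1\ge r-\varepsilon$ if $\mu>0$;
- $\mu\pm h_j\ge-\varepsilon'$ for all $j$, and $|\mu\pm h_j|\le\varepsilon'$ if $w_j^\pm>0$.

(a) If $\mu\le\varepsilon'$, then $\|h\|\le2\varepsilon$. Put $h'=0$, and obtain $w'$ by shrinking $w$ to $\ell_1$ norm $r$ if it exceeds $r$.

If $\mu>\varepsilon'$, no index has both $w_j^+>0$ and $w_j^->0$. Put $w'=rw/\|w\|_1$. Set $h_j'=\mp\mu$ where $w_j^\pm>0$, and clip the other entries of $h$ to $[-\mu,\mu]$. Then $\|h-h'\|\le\varepsilon$.

In both cases $v':=w'^+-w'^-$ minimizes $\langle h',\cdot\rangle$ over the ball, and
$$\|w-w'\|_1\le\varepsilon,\qquad\|v-v'\|\le2\varepsilon,\qquad\big|\mu-\|h\|_\infty\big|\le2\varepsilon.$$

(b) The multipliers $(h^\star,\|h^\star\|_\infty)$ are dual optimal for $h^\star$, and they lie within $O(\varepsilon+\|h-h^\star\|)$ of $(h,\mu)$. Every feasible lift of $v^\star$ is primal optimal, so it remains to find one near $w'$.

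Write $w'^\pm=(v')_\pm+t$, where $(v')_\pm$ are the positive and negative parts of $v'$. Then $t\ge0$ and $2\|t\|_1\le r-\|v'\|_1$. Shrink $t$ by the least amount needed to obtain $t^\star$ with $2\|t^\star\|_1\le r-\|v^\star\|_1$. This gives $2\|t-t^\star\|_1\le\|v'-v^\star\|_1$.

The lift $w^{\star\pm}:=(v^\star)_\pm+t^\star$ is feasible, and
$$\|w'-w^\star\|\le\|w'-w^\star\|_1\le2\|v'-v^\star\|_1\le2\sqrt g\,\|v'-v^\star\|.$$
Since $w$ has weight $1/g$, the scaled distance from $w$ to $w^\star$ is $O(\varepsilon+\|v-v^\star\|)$. ∎
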